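\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Cs}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}

\begin{document}

\title{A Short Proof of the Local and Global Uniform Convexity Equivalences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kerdreux, d'Aspremont and Pokutta characterize the uniform convexity of a norm ball in six equivalent ways, and give five equivalent conditions at a single boundary point. We derive both theorems from one two-sided inequality that holds for every norm. The six global conditions are joined in a single cycle of short implications, and the local theorem reuses the same steps. The proof is self-contained and has explicit dimension-free constants. It needs no modulus of smoothness, no Lindenstrauss duality formula and no estimate on the gradient of a power of a norm.
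\end{abstract}

\maketitle

\section{Introduction}

The curvature of a feasible set can speed up an optimization method, much as the curvature of the objective does. Different analyses need this curvature in different forms, so one has to be able to pass from each form to the others. Kerdreux, d'Aspremont and Pokutta \cite{KdP21} provide such a dictionary for norm balls. Their Theorem 4.1 concerns the whole set and their Theorem 5.1 concerns one boundary point. We give a simpler proof of both, under the same hypotheses and with the same numbering.

\subsection*{Gauges}
Throughout, $\Cs\subset\RR^m$ is compact, convex, symmetric about the origin and has nonempty interior. It is therefore the unit ball of its gauge, the norm
\[
\|x\|\triangleq\inf\{t\geq0~|~x\in t\Cs\}.
\]

\subsection*{Uniformly Convex Sets in Optimization and Learning}
A \emph{scaling inequality} says how fast $\Cs$ moves away from a supporting hyperplane. Such inequalities drive fast rates for Frank-Wolfe algorithms \cite{Dun79,GH15,KdP20}. Regret bounds for Follow the Leader use the regularity of the support function \cite{Mol20}, and generalization bounds for linear predictors use the strong convexity of the squared norm \cite{KST09}. All three properties appear in Theorem \ref{thm:global}.

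\subsection*{Contributions}
The proof of the global theorem in \cite{KdP21} consists of nine implications. They rest on the equivalence of three definitions of a uniformly smooth function, on Fenchel duality in both directions, and on a H\"older estimate for the gradient of a power of the support function. Two further results are quoted: the Lindenstrauss formula \cite{Lin63}, and the fact that the modulus of convexity can be computed on the ball as well as on the sphere \cite{LT79}. The local theorem also requires a local Lindenstrauss formula.

We replace these tools by Lemma \ref{lem:key}, which bounds the first-order remainder of a power of the support function from both sides. Its upper bound takes us from the set to that function by testing at a single maximizer, without differentiating the power. Its lower bound is Young's inequality and takes us on to the gauge. We then order the global conditions so that six implications suffice. The only passage from the sphere to the ball occurs in the scaling inequality, where it amounts to extending a segment to a chord.

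\subsection*{Related Works}
The equivalence between a modulus of convexity of power type $p$ and the uniform convexity of $\|\cdot\|^p$ is classical \cite{Xu91,XR91,BCL94,BGHV09}. For $p=2$, versions without central symmetry appear in \cite{Mol20,LG23}. The modulus of convexity is compared with the deviation from supporting hyperplanes in \cite{Iva15}.

The work closest in method is Sprung's simplified proof of the Xu-Roach inequalities \cite{Spr18}. He also works with first-order remainders, bounds them on the smooth side by a chain rule, and then conjugates. His argument covers general moduli. It quotes the Lindenstrauss formula and other facts about the two moduli, and treats small and large increments separately. The upper bound in Lemma \ref{lem:key} plays the role of his chain rule, and it is explicit for increments of every size.

Several of our steps are borrowed. The implication from scaling to H\"older continuity is that of \cite{KdP21}, and the normalization estimate that follows it is used there after \cite{BGHV09}. The passage from smoothness to convexity is the usual conjugacy computation \cite{Zal83,AP95}. For $p=2$, the return from the gauge to the set is \cite[Lemma 3]{GH15}, and the rewriting of the mid-convex property as a norm inequality is in \cite{Mol20}. Our contribution is to reduce both theorems to Lemma \ref{lem:key} and these elementary steps, all of which are proved below.

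\subsection*{Outline}
Section \ref{sec:prelim} recalls two standard facts. Section \ref{sec:defs} gives the definitions and the two-sided inequality. Sections \ref{sec:global} and \ref{sec:local} prove the global and the local theorem.

\subsection*{Notations}
We fix $p\geq2$ and $q\in\,]1,2]$ with $1/p+1/q=1$, so that $(p-1)(q-1)=1$. The support function $\sigma(d)\triangleq\max_{x\in\Cs}\ip{d}{x}$ is the dual norm, also written $\|d\|_\star$. Our $\|\cdot\|$ and $\|\cdot\|_\star$ are the $\|\cdot\|_{\Cs}$ and $\|\cdot\|_{\Cs^\circ}$ of \cite{KdP21}. The set of maximizers is $F(d)\triangleq\{x\in\Cs~|~\ip{d}{x}=\sigma(d)\}$, and the normal cone at $x\in\Cs$ is $N_\Cs(x)\triangleq\{d~|~x\in F(d)\}$.

\section{Preliminaries}\label{sec:prelim}

We call $(x,d)$ a \emph{supporting pair} if $\|x\|=\|d\|_\star=\ip{d}{x}=1$. Equivalently, $\|d\|_\star=1$ and $x\in F(d)$. Every unit vector $d$ belongs to a supporting pair by compactness, and every $x\in\partial\Cs$ does by the supporting hyperplane theorem.

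The first fact identifies maximizers with gradients \cite[Corollary 1.7.3]{Sch14}.

\begin{lemma}[Gradient of the Support Function]\label{lem:grad}
The function $\sigma$ is differentiable at $d$ exactly when $F(d)$ is a single point, and this point is then $\nabla\sigma(d)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:grad}]
Let $x\in F(d)$ and $y\in F(d+h)$. Since $\ip{d+h}{x}\leq\sigma(d+h)$ and $\ip{d}{y}\leq\sigma(d)$,
\[
0\leq\sigma(d+h)-\sigma(d)-\ip{h}{x}\leq\ip{h}{y-x}.
\]
If $\nabla\sigma(d)$ exists, the left inequality forces $x=\nabla\sigma(d)$. If $F(d)=\{x\}$, then $y\to x$ as $h\to0$, because $\Cs$ is compact and every cluster point of $y$ lies in $F(d)$. The right side is then $o(\|h\|_\star)$.
\end{proof}

The second fact is Young's inequality $\ip{h}{v}\leq\frac1p\|v\|^p+\frac1q\|h\|_\star^q$, with its case of equality. For every $v$ and every $L>0$, there is an $h$ such that
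\begin{equation}\label{eq:young}
\ip{h}{v}-\frac Lq\|h\|_\star^q=\frac{L^{1-p}}{p}\|v\|^p.
\end{equation}
Indeed, take $h=(\|v\|/L)^{p-1}g$, where $\|g\|_\star=1$ and $\ip{g}{v}=\|v\|$.

\section{Uniform Convexity and Smoothness of Functions and Sets}\label{sec:defs}

\subsection{Functions}
As in \cite{KdP21}, we use the zero-order definitions.

\begin{definition}[Uniformly Convex and Smooth Functions]\label{def:fct}
Let $|\cdot|$ be a norm on $\RR^m$ and let $f:\RR^m\to\RR$ be convex. For $u_1,u_2\in\RR^m$ and $\lambda\in[0,1]$, put
\[
J\triangleq\lambda f(u_1)+(1-\lambda)f(u_2)-f(\lambda u_1+(1-\lambda)u_2).
\]
With respect to $|\cdot|$, the function $f$ is $(\alpha,p)$-uniformly convex if $J\geq\frac\alpha p\lambda(1-\lambda)|u_1-u_2|^p$ always holds, and $(c,q)$-uniformly smooth if $J\leq\frac cq\lambda(1-\lambda)|u_1-u_2|^q$ always holds.
\end{definition}

We only need this for $\|\cdot\|^p$ and $\sigma^q$. Given a supporting pair $(x,d)$, define the remainders
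\[
R(v)\triangleq\frac{\|x+v\|^p-1}{p}-\ip{d}{v},
\qquad
R_\star(h)\triangleq\frac{\|d+h\|_\star^q-1}{q}-\ip{h}{x}.
\]
To abbreviate two-point averages, let $\xi$ equal $1-\lambda$ with probability $\lambda$ and $-\lambda$ with probability $1-\lambda$. Then
\begin{equation}\label{eq:moments}
\EE\xi=0,\qquad \EE\xi^2=\lambda(1-\lambda),\qquad \EE|\xi|^q\leq\EE|\xi|=2\lambda(1-\lambda),
\end{equation}
and $J=\EE f(u+\xi(u_1-u_2))-f(u)$, where $u=\lambda u_1+(1-\lambda)u_2$. For our two functions it is enough to test unit vectors $u$, by homogeneity and by continuity at $u=0$. The linear terms of the remainders average to zero, so
\begin{align}
\|\cdot\|^p\text{ is $(\alpha,p)$-uniformly convex w.r.t. }\|\cdot\|
&\iff \EE R(\xi v)\geq\frac{\alpha}{p^2}\lambda(1-\lambda)\|v\|^p,\label{eq:UC}\\
\sigma^q\text{ is $(c,q)$-uniformly smooth w.r.t. }\|\cdot\|_\star
&\iff \EE R_\star(\xi h)\leq\frac{c}{q^2}\lambda(1-\lambda)\|h\|_\star^q,\label{eq:US}
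\end{align}
where the inequalities are required for all supporting pairs and all $\lambda$, $v$, $h$.

The next lemma makes no curvature assumption on $\Cs$.

\begin{lemma}[Two-Sided Inequality]\label{lem:key}
Let $(x,d)$ be a supporting pair. For all $v,h\in\RR^m$ and all $y\in F(d+h)$,
\begin{equation}\label{eq:key}\tag{Remainder}
\ip{h}{v}-R(v)\;\leq\;R_\star(h)\;\leq\;\ip{h}{y-x}+\frac1q\|h\|_\star^q.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:key}]
The lower bound is Young's inequality for $\ip{d+h}{x+v}$, expanded using $\ip{d}{x}=1=1/p+1/q$.

For the upper bound, put $s=\ip{h}{y}$. Then $|s|\leq\|h\|_\star$ and $0\leq\|d+h\|_\star=\ip{d}{y}+s\leq1+s$. Since $t\mapsto t^{q-1}$ is increasing and subadditive on $\RR_+$, we have $|(1+t)^{q-1}-1|\leq|t|^{q-1}$ for $t\geq-1$. Hence
\[
\|d+h\|_\star^q\leq(1+s)^q=1+qs+q\int_0^s\big((1+t)^{q-1}-1\big)\,dt\leq1+qs+|s|^q\leq1+q\ip{h}{y}+\|h\|_\star^q.
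\]
Substitute this into the definition of $R_\star(h)$.
\end{proof}

\subsection{Sets}
For $\epsilon\in[0,2]$, the modulus of convexity \cite{Cla36} and the local modulus of rotundity at a supporting pair $(x,d)$ are
\begin{align*}
\delta(\epsilon)&\triangleq\inf\big\{1-\|(x+y)/2\|~\big|~x,y\in\partial\Cs,\ \|x-y\|\geq\epsilon\big\},\\
\nu(\epsilon,x,d)&\triangleq\inf\big\{\ip{d}{x-y}~\big|~y\in\Cs,\ \|x-y\|\geq\epsilon\big\}.
\end{align*}

\section{Equivalence of the Global Set and Functional Conditions}\label{sec:global}

Items (a)--(c) below describe the shape of $\Cs$, items (d) and (e) its support function, and item (f) its gauge. We prove
\[
\text{(a)}\implies\text{(c)}\implies\text{(b)}\implies\text{(d)}\implies\text{(e)}\implies\text{(f)}\implies\text{(a)},
\]
using each side of \eqref{eq:key} once.

\begin{theorem}[Global Uniform Convexity, {\cite[Theorem 4.1]{KdP21}}]\label{thm:global}
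Let $\Cs\subset\RR^m$ be compact, convex and centrally symmetric with nonempty interior, let $p\geq2$, and let $1/p+1/q=1$. These six conditions are equivalent.
\begin{enumerate}[label=(\alph*)]
\item (Mid-convex property) For some $\alpha>0$ and all $x,y\in\Cs$,
\[
\frac{x+y}{2}+\alpha\|x-y\|^p\,\Cs\subset\Cs.
\]
\item (Scaling inequality) For some $\alpha>0$ and all $x\in\partial\Cs$, $d\in N_\Cs(x)$ and $y\in\Cs$,
\[
\ip{d}{x-y}\geq\alpha\|d\|_\star\|x-y\|^p.
\]
\item (Modulus of convexity) For some $\alpha>0$ and all $\epsilon\in[0,2]$, we have $\delta(\epsilon)\geq\alpha\epsilon^p$.
\item (H\"older gradient on the sphere) The function $\sigma$ is differentiable at every point of the unit sphere of $\|\cdot\|_\star$ and, for some $c>0$ and all $d,e$ on that sphere,
\[
\|\nabla\sigma(e)-\nabla\sigma(d)\|\leq c\|e-d\|_\star^{q-1}.
\]
\item (Smooth support) The function $\sigma^q$ is differentiable on $\RR^m$ and, for some $c>0$, it is $(c,q)$-uniformly smooth with respect to $\|\cdot\|_\star$.
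\item (Convex gauge) For some $\alpha>0$, the function $\|\cdot\|^p$ is $(\alpha,p)$-uniformly convex with respect to $\|\cdot\|$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:global}]
(a) $\implies$ (c). For $t\geq0$, the largest norm of a point of $z+t\Cs$ is $\|z\|+t$. So (a) says that
\begin{equation}\label{eq:mid}
1-\Big\|\frac{x+y}{2}\Big\|\geq\alpha\|x-y\|^p
\end{equation}
for all $x,y\in\Cs$. Condition (c) says the same for all $x,y\in\partial\Cs$.

\medskip

(c) $\implies$ (b). We may assume that $\|d\|_\star=1$ and $y\neq x$. The ray from $x$ through $y$ leaves $\Cs$ at a point $z\in\partial\Cs$, and $x-y=t(x-z)$ with $0<t\leq1$. Using $\ip{d}{x}=1$, then \eqref{eq:mid} for $x$ and $z$, and finally $t\geq t^p$, we get
\[
\ip{d}{x-y}=2t\Big(1-\Big\langle d;\frac{x+z}{2}\Big\rangle\Big)\geq2t\alpha\|x-z\|^p\geq2\alpha\|x-y\|^p.
\]

\medskip

(b) $\implies$ (d). Fix a supporting pair $(x,d)$. Any supporting pair $(y,e)$ has $\ip{e}{x-y}\leq0$, so
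\[
\alpha\|x-y\|^p\leq\ip{d}{x-y}\leq\ip{d-e}{x-y}\leq\|d-e\|_\star\|x-y\|.
\]
With $c=\alpha^{1-q}$, this gives
\begin{equation}\label{eq:holder}
\|y-x\|\leq c\|e-d\|_\star^{q-1}\qquad\text{for every supporting pair }(y,e).
\end{equation}
Taking $e=d$ shows that $F(d)=\{x\}$. As $(x,d)$ was arbitrary, Lemma \ref{lem:grad} turns \eqref{eq:holder} into (d).

\medskip

(d) $\implies$ (e). Fix a supporting pair $(x,d)$. By Lemma \ref{lem:grad}, it satisfies \eqref{eq:holder}. For $h\neq-d$, let $e=(d+h)/\|d+h\|_\star$ and $y\in F(e)=F(d+h)$. Passing through $d+h$, the triangle inequality gives
\[
\|e-d\|_\star\leq\big|1-\|d+h\|_\star\big|+\|h\|_\star\leq2\|h\|_\star.
\]
Hence $\|y-x\|\leq c(2\|h\|_\star)^{q-1}$, and the upper bound in \eqref{eq:key} yields
\begin{equation}\label{eq:upper}
R_\star(h)\leq\big(2^{q-1}c+1/q\big)\|h\|_\star^q.
\end{equation}
By continuity this also holds at $h=-d$. Replace $h$ by $\xi h$ and average. By \eqref{eq:moments} and \eqref{eq:US}, the function $\sigma^q$ is uniformly smooth. It is differentiable away from $0$ by (d) and homogeneity, and at $0$ because $q>1$.

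\medskip

(e) $\implies$ (f). At any supporting pair, apply the lower bound in \eqref{eq:key} to $\xi v$ and $\xi h$, and average. By \eqref{eq:moments} and \eqref{eq:US},
\[
\EE R(\xi v)\geq\lambda(1-\lambda)\Big(\ip{h}{v}-\frac{c}{q^2}\|h\|_\star^q\Big).
\]
Choose $h$ as in \eqref{eq:young} with $L=c/q$. This gives \eqref{eq:UC} with $\alpha=p(q/c)^{p-1}$.

\medskip

(f) $\implies$ (a). Let $x,y\in\Cs$ and $r=\|(x+y)/2\|$. Definition \ref{def:fct} with $\lambda=1/2$ and Bernoulli's inequality give
\[
\frac{\alpha}{4p}\|x-y\|^p\leq1-r^p\leq p(1-r).
\]
This is \eqref{eq:mid} on all of $\Cs$, with constant $\alpha/(4p^2)$.
\end{proof}

\begin{remark}[Constants]\label{rem:constants}
The six steps transform the constant of their hypothesis as follows.
\[
\begin{array}{ll@{\qquad\qquad}ll}
\text{(a)}\Rightarrow\text{(c)}: & \alpha\mapsto\alpha, &
\text{(d)}\Rightarrow\text{(e)}: & c\mapsto2q(2^{q-1}qc+1),\\[2pt]
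\text{(c)}\Rightarrow\text{(b)}: & \alpha\mapsto2\alpha, &
\text{(e)}\Rightarrow\text{(f)}: & c\mapsto p(q/c)^{p-1},\\[2pt]
\text{(b)}\Rightarrow\text{(d)}: & \alpha\mapsto\alpha^{1-q}, &
\text{(f)}\Rightarrow\text{(a)}: & \alpha\mapsto\alpha/(4p^2).
\end{array}
\]
By composition, every implication in Theorem \ref{thm:global} has an explicit constant that does not depend on $m$.
\end{remark}

\begin{remark}[Two refinements]
The theorem does not need this remark, which recovers two sharper constants recorded in \cite[Remark 1]{KdP21}. First, in (b) $\implies$ (d), using the scaling inequality at $(y,e)$ as well improves $\alpha^{1-q}$ to $(2\alpha)^{1-q}$.

Second, (c) implies (a) with the same $\alpha$. Given $x,y\in\Cs$, pick $d$ with $\|d\|_\star=1$ and $\ip{d}{x+y}=\|x+y\|$. Among the translates $[x',y']$ of $[x,y]$ contained in $\Cs$, take one that maximizes $M=\ip{d}{(x'+y')/2}$. Then $\|(x+y)/2\|\leq M$. If $x',y'\in\partial\Cs$, then (c) gives $M\leq1-\alpha\|x-y\|^p$. Otherwise one endpoint, say $y'$, is interior. Then $x'$ maximizes $\ip{d}{\cdot}$ on $\Cs$ locally, hence globally, and (b) with constant $2\alpha$ gives $M=1-\frac12\ip{d}{x'-y'}\leq1-\alpha\|x-y\|^p$.
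\end{remark}

\section{Equivalence of the Local Set and Functional Conditions}\label{sec:local}

The derivations of \eqref{eq:holder} and \eqref{eq:upper} used their hypothesis only at the fixed pair $(x,d)$. They therefore apply unchanged when curvature is assumed at one point and in one normal direction.

\begin{theorem}[Local Uniform Convexity, {\cite[Theorem 5.1]{KdP21}}]\label{thm:local}
Let $\Cs$, $p$ and $q$ be as in Theorem \ref{thm:global}, with $\Cs$ strictly convex. Fix $x\in\partial\Cs$ and $d\in N_\Cs(x)$ with $\|d\|_\star=1$. These five conditions are equivalent.
\begin{enumerate}[label=(\alph*)]
\item (Modulus of rotundity) For some $\alpha>0$ and all $\epsilon\in[0,2]$, we have $\nu(\epsilon,x,d)\geq\alpha\epsilon^p$.
\item (Scaling inequality at $x$) For some $\alpha>0$ and all $y\in\Cs$,
\[
\ip{d}{x-y}\geq\alpha\|x-y\|^p.
\]
\item (H\"older gradient at $d$) For some $c>0$ and all $e$ with $\|e\|_\star=1$,
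\[
\|\nabla\sigma(e)-\nabla\sigma(d)\|\leq c\|e-d\|_\star^{q-1}.
\]
\item (Smooth support at $d$) For some $c>0$ and all $e\in\RR^m$,
\[
\sigma^q(e)\leq\sigma^q(d)+q\ip{e-d}{x}+\frac cq\|e-d\|_\star^q.
\]
\item (Convex gauge at $x$) For some $\mu>0$ and all $y\in\RR^m$,
\[
\|y\|^p\geq\|x\|^p+p\ip{d}{y-x}+\frac\mu2\|y-x\|^p.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For $e\neq0$, the set $F(e)$ is a convex subset of $\partial\Cs$, hence a single point by strict convexity. By Lemma \ref{lem:grad}, the gradients in (c) exist, $\nabla\sigma^q(d)=qx$, and (c) is the same as \eqref{eq:holder}. Conditions (d) and (e) read $R_\star(h)\leq\frac{c}{q^2}\|h\|_\star^q$ and $R(v)\geq\frac{\mu}{2p}\|v\|^p$, for all $h$ and all $v$.

\medskip

(a) $\iff$ (b). This follows from the definition of $\nu$, with the same $\alpha$.

\medskip

(b) $\implies$ (c) $\implies$ (d). These are the derivations of \eqref{eq:holder} and \eqref{eq:upper} above.

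\medskip

(d) $\implies$ (e). The lower bound in \eqref{eq:key} gives $R(v)\geq\ip{h}{v}-\frac{c}{q^2}\|h\|_\star^q$ for every $h$. By \eqref{eq:young} with $L=c/q$, condition (e) holds with $\mu=2(q/c)^{p-1}$.

\medskip

(e) $\implies$ (b). For $y\in\Cs$ we have $\|y\|\leq\|x\|$, so (e) gives $\ip{d}{x-y}\geq\frac{\mu}{2p}\|x-y\|^p$.
\end{proof}

\begin{remark}
Strict convexity served only to give a meaning to $\nabla\sigma$. If (c) is stated as \eqref{eq:holder}, the same proof gives Theorem \ref{thm:local} for every norm ball in $\RR^m$.
\end{remark}

\end{document}
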